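\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cn}{\mathcal{C}n}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Mod}{\operatorname{Mod}}

\title{Nonmonotonic Logics and Linear Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann described nonmonotonic deduction by choice functions that send
definable sets of models to definable sets and satisfy the conditions of
Chernoff and Aizerman. When every set is definable, such a function collects
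the first choices of a family of well-orders. We extend this decomposition
to compact logics, where well-orders no longer suffice. Over classical logic,
in a language of any size, every deductive operation has a rational extension
that has the same consistent sets and is defined by a linear order of models.
The conclusions drawn from a countable set of assumptions are exactly those
on which all these extensions agree. For $\aleph_1$ assumptions this fails,
provably in ZFC, even if all rational extensions are admitted. The positive
results come from a theorem on compact subsets of Hausdorff spaces. It also
yields the Aizerman--Malishevski decomposition for compact-valued choice from
the compact subsets of any metrizable space, with no continuity assumption.
Examples in a countable language show that neither preservation of
definability nor compactness can be dropped.
\end{abstract}

\section{Introduction}

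In~\cite{Leh}, Lehmann bases nonmonotonic deduction on a function that picks
the best models of each set of assumptions. He does not say in what sense
they are best. He only asks that the function obey three laws borrowed from
Social Choice. For finitely many models, a theorem of Aizerman and
Malishevski~\cite{AM} explains these laws completely: there is a panel of
judges, each of whom ranks the models linearly, and a model is among the best
iff some judge puts it first. A conclusion is then drawn iff the judges are
unanimous.

Lehmann's subject, however, is deduction from infinite sets of assumptions.
His functions act only on definable sets and must return definable sets. He
recalls the finite decomposition, observes that preservation of definability
had played no role in Social Choice, and closes by asking whether his
treatment of infinitely many outcomes matters there.

We show that, in a compact logic with disjunction and falsity, preservation
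of definability makes the judges exist. There is always at least one, and
there are enough of them to account for every countable set of assumptions.
Over classical logic each judge obeys Rational Monotonicity. So, on a
countable propositional calculus, every weakly compact operation of Lehmann's
family with classical connectives is an intersection of rational operations.
This is the infinitary form of the theorem of Lehmann and Magidor~\cite{LM}
that ranked and preferential entailment coincide. It stops exactly at the
first uncountable cardinal. The same argument gives the
Aizerman--Malishevski theorem for compact-valued choice from the compact
subsets of a metric space. We work in ZFC.

\section{Choice from arbitrary sets}
\label{sec:all}

Let $\cD$ be a family of subsets of a set $\cM$. A function
$f:\cD\to 2^{\cM}$ will be called a \emph{Plott function} if it has the
following properties, for all $X,Y\in\cD$.
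\begin{align*}
&\textbf{Contraction} && f(X)\subseteq X\\
&\textbf{Coherence} && X\subseteq Y\ \Rightarrow\ X\cap f(Y)\subseteq f(X)\\
&\textbf{Local Monotonicity} &&
  f(Y)\subseteq X\subseteq Y\ \Rightarrow\ f(X)\subseteq f(Y)
\end{align*}
The names of the properties are those of~\cite{Leh}. The last two are also
known as the conditions of Chernoff and of Aizerman. Empty values are
allowed. A fourth property will interest us.
\[
\textbf{Arrow}\qquad X\subseteq Y,\ X\cap f(Y)\neq\emptyset
\ \Rightarrow\ f(X)\subseteq f(Y)
\]

\begin{definition}
A \emph{chain} is a subset $P$ of $\cM$ with a linear order. It is
\emph{smooth} if $X\cap P$ has a first element for every $X\in\cD$ that meets
$P$. For a smooth chain, $g_P(X)$ is the singleton of that element, or
$\emptyset$ if $X$ misses $P$. A smooth chain is \emph{compatible} with $f$
if, for all $X\in\cD$, we have $g_P(X)\subseteq f(X)$, and
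$g_P(X)\neq\emptyset$ whenever $f(X)\neq\emptyset$.
\end{definition}

Each $g_P$ is a Plott function and satisfies Arrow. A pointwise union of
Plott functions is a Plott function. The converse below is due to Aizerman
and Malishevski~\cite{AM} for finite $\cM$, and to Danilov, Koshevoy and
Savaglio~\cite{DKS} in general.

\begin{theorem}
\label{the:AM}
If $\cD=2^{\cM}$, every Plott function is the union of the functions $g_P$
over a family of well-ordered chains $P$.
\end{theorem}

We shall not use this theorem, but its proof shows where the difficulty lies.
To reach $m\in f(X)$, list models one at a time. If $B$ is the set of those
not yet listed, take the next one in $f(B)-X$. When this becomes impossible,
$f(B)=f(X)$ and $m$ may be taken.

Suppose now that $\cD$ consists of the compact subsets of a space. After one
step $B$ need not be compact, and $f(B)$ is then undefined. There may really
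be no second element to take. If $f(X)=\{\min X\}$ for the non-empty compact
$X\subseteq[0,1]$, the only compatible chain is the usual order. Nor is it
enough to treat finitely many sets at a time and pass to a limit, since an
infinite set may lose its first element in the limit.

\section{Plan of this work}

Section~\ref{sec:op} describes the operations we study and translates them
into choice functions on compact sets. Section~\ref{sec:rep} contains the
construction of compatible chains. Its consequences for logic and for Social
Choice are drawn in Section~\ref{sec:cons}. In Section~\ref{sec:limits} we
show what fails when countability, definability preservation or compactness
is given up. Section~\ref{sec:prev} compares the results with earlier ones,
and Section~\ref{sec:conc} lists open questions.

\section{Operations and choice functions}
\label{sec:op}

\subsection{The underlying logic}

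A \emph{base logic} is a set $\cL$ of formulas with a compact Tarski
consequence operation $\Cn$, a formula $\bot$ and a binary connective $\vee$
such that
\[
\Cn(\bot)=\cL,\qquad \Cn(A,a\vee b)=\Cn(A,a)\cap\Cn(A,b).
\]
Commas stand for unions. The base logic is \emph{classical} if it also has a
connective $\neg$ with $\Cn(a,\neg a)=\cL$ and
$a\vee\neg a\in\Cn(\emptyset)$. Classical propositional and first-order logic
are examples. Intuitionistic logic is a non-classical base logic.

A \emph{model} is a set $x=\Cn(x)$ that omits $\bot$ and contains $a$ or $b$
whenever it contains $a\vee b$. Since $\Cn$ is compact, any failure of these
conditions is witnessed by finitely many formulas. The set $\cM$ of models is
therefore closed in the product space $2^{\cL}$, and so is compact Hausdorff.
Put
\[
\widehat A=\Mod(A)=\{x\in\cM\mid A\subseteq x\},\qquad
\overline X=\{a\in\cL\mid a\in x\text{ for all }x\in X\}.
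\]
Topological closure will be written $\cl$. If $a\notin\Cn(A)$, a maximal
superset of $A$ that does not imply $a$ is a model. Hence
$\overline{\widehat A}=\Cn(A)$.

The sets $\widehat A$ are called \emph{definable}. They are compact, and
$\emptyset$ is one of them. They are closed under arbitrary intersections,
and also under finite unions, because
$\widehat A\cup\widehat B=\Mod\{a\vee b\mid a\in A,\ b\in B\}$. In the
classical case the sets $\Mod(a)$ form a Boolean algebra of clopen sets that
separates points. The definable sets are then exactly the closed sets.

\subsection{Deductive and rational operations}

Following Freund and Lehmann~\cite{FL}, we call
$\cC:2^{\cL}\to2^{\cL}$ \emph{deductive} if it satisfies the first three
properties below, and \emph{rational} if it satisfies all four.
\begin{align*}
&\textbf{Supraclassicality} && \Cn(A)\subseteq\cC(A)\\
&\textbf{Cumulativity} &&
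  A\subseteq B\subseteq\cC(A)\ \Rightarrow\ \cC(B)=\cC(A)\\
&\textbf{Deductivity} && \cC(A,B)\subseteq\Cn(\cC(A),B)\\
&\textbf{Rational Monotonicity} &&
  \Cn(\cC(A),B)\neq\cL\ \Rightarrow\ \cC(A)\subseteq\cC(A,B)
\end{align*}
An operation $\cC'$ \emph{extends} $\cC$ if $\cC(A)\subseteq\cC'(A)$ for all
$A$. A set $A$ is \emph{consistent} for $\cC$ if $\cC(A)\neq\cL$. The
operation is \emph{weakly compact} if every inconsistent set has a finite
inconsistent subset. The next lemma is known in
substance~\cite{Sch,Leh}.

\begin{lemma}
\label{le:dict}
Let $\cD$ be the family of definable sets. The equations
$f(\widehat A)=\widehat{\cC(A)}$ and $\cC(A)=\overline{f(\widehat A)}$ define
a bijection between deductive operations and Plott functions $f:\cD\to\cD$.
Rational Monotonicity corresponds to Arrow, and $\cC'$ extends $\cC$ iff
$f'(X)\subseteq f(X)$ for all $X\in\cD$.
\end{lemma}

\begin{proof}
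If $\cC$ is deductive, then $\cC(\Cn(A))=\cC(A)$ and
$\Cn(\cC(A))\subseteq\cC(\cC(A))=\cC(A)$. So $f$ is well defined and gives
back $\cC$. Conversely, any $f:\cD\to\cD$ is recovered from its operation,
since its values are definable.

Definable sets $X\subseteq Y$ may be written $Y=\widehat A$,
$X=\Mod(A\cup B)$. Supraclassicality then reads as Contraction, Deductivity
as Coherence, and Rational Monotonicity as Arrow. Cumulativity says that
$f(Y)\subseteq X\subseteq Y$ implies $f(X)=f(Y)$. Given Coherence, this is
Local Monotonicity. The last claim holds because both translations reverse
inclusion.
\end{proof}

The requirement that $f$ take its values in $\cD$ is \emph{Definability
Preservation}.

Lehmann's own five axioms are Inclusion, Idempotence, and Cautious,
Conditional and Threshold Monotonicity. By~\cite[Theorem 4]{Leh}, they
characterize the operations defined by definability-preserving Plott
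functions over an arbitrary set of models. When these models are classical
valuations, his rules for the connectives hold too~\cite[Section 8.2]{Leh}.
Conversely, take a weakly compact operation on a propositional calculus that
satisfies the five axioms and those rules. By~\cite[Theorem 5]{Leh} and its
proof, it is defined by such a function $f$ over the set $K$ of its maximal
consistent sets. Weak compactness makes $K$ closed in $\cM$, and
$X\mapsto f(X\cap K)$ is then a Plott function from $\cD$ to $\cD$. Thus all
these operations are deductive over classical logic.

\subsection{Compact domains}

Only the following features of the definable sets will matter.

\begin{definition}
A \emph{compact domain} is a family $\cD$ of compact subsets of a Hausdorff
space $\cM$ that contains $\emptyset$ and is closed under binary unions and
intersections. A set $X\in\cD$ is \emph{approachable} if there are open sets
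$U_0\supseteq U_1\supseteq\cdots$ with intersection $X$ such that
$X\cup\bigcup_kY_k\in\cD$ whenever $Y_k\in\cD$ and $Y_k\subseteq U_k$ for all
$k$.
\end{definition}

\begin{lemma}
\label{le:appr}
Among the definable sets of a base logic, $\widehat A$ is approachable for
every countable $A$. Among the compact subsets of a metrizable space, every
set is approachable.
\end{lemma}

\begin{proof}
Write $A$ as an increasing union of finite sets $A_k$ and take
$U_k=\widehat{A_k}$. These sets are open and definable, and
\[
\widehat A\cup\bigcup_kY_k=\bigcap_k(Y_0\cup\dots\cup Y_{k-1}\cup U_k).
\]
In a metric space, let $U_k$ be the open $2^{-k}$-neighborhood of $X$. Every
open superset of $X$ includes some $U_k$, and therefore $X\cup\bigcup_kY_k$
is compact.
\end{proof}

\section{Representation result}
\label{sec:rep}

\begin{theorem}
\label{the:main}
Let $\cD$ be a compact domain and $f:\cD\to\cD$ a Plott function.
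\begin{enumerate}
\item There is a smooth chain compatible with $f$.
\item If $X\in\cD$ is approachable and $m\in f(X)$, there is a smooth chain
$P$ compatible with $f$ such that $g_P(X)=\{m\}$.
\end{enumerate}
\end{theorem}

The proof occupies this section. The set of models not yet listed is replaced
by an ideal of sets not yet met, and its best elements by the
\emph{survivors} of that ideal. As long as there are survivors we proceed as
in Section~\ref{sec:all}. The main work, in Lemma~\ref{le:key}, is to get
through the ideals that have none.

\subsection{Ideals and survivors}

For $X,Y\in\cD$, write $X\le Y$ iff $f(X\cup Y)\subseteq Y$. This is the
ordering used by Blair~\cite{Blair} and, for formulas, in~\cite{KLM}.

\begin{lemma}
\label{le:pre}
If $X\subseteq Y$, then $X\le Y$. Always $X\le f(X)$. If $X\le Z$ and
$Y\le Z$, then $X\cup Y\le Z$. The relation $\le$ is transitive.
\end{lemma}

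\begin{proof}
The first two claims follow from Contraction. Suppose $Y\le Z$ and let
$x\in f(X\cup Y\cup Z)$. If $x\in Y$, Coherence gives
$x\in f(Y\cup Z)\subseteq Z$. If $x\in X$, it gives $x\in Z$ when $X\le Z$,
and $x\in Y$ when $X\le Y$. Under either assumption, then,
$f(X\cup Y\cup Z)\subseteq Z$. This proves the third claim. For the fourth,
Local Monotonicity now yields
$f(X\cup Z)\subseteq f(X\cup Y\cup Z)\subseteq Z$.
\end{proof}

An \emph{ideal} is a non-empty subfamily of $\cD$ that is closed under binary
unions and closed downward under $\le$. A \emph{nest} is a non-empty family
of ideals linearly ordered by inclusion. Intersections of ideals and unions
of nests are ideals.

If $\cG\subseteq\cD$ is non-empty and closed under binary unions, then, by
Lemma~\ref{le:pre}, the least ideal that includes it is
\[
\gen{\cG}=\{Y\in\cD\mid Y\le W\text{ for some }W\in\cG\}.
\]
We write $\gen X$ for $\gen{\{X\}}$ and, for an ideal $J$, we write $J+Z$ for
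$\gen{\{W\cup Z\mid W\in J\}}$. The least ideal, $\gen\emptyset$, consists of
the sets $Y$ with $f(Y)=\emptyset$.

Let $|\cG|$ be the union of the members of $\cG$. A \emph{survivor} of $\cG$
is a point $x\in|\cG|$ such that $x\in f(W)$ for every $W\in\cG$ that
contains $x$. The set of survivors is $S(\cG)$.

\begin{lemma}
\label{le:surv}
Let $\cG$ be as above, $I$ and $J$ ideals, and $Z\in\cD$.
\begin{enumerate}
\item[(a)] $S(\gen{\cG})=S(\cG)$.
\item[(b)] If $I\subseteq J$, then $S(J)\cap|I|\subseteq S(I)$. In
particular, a survivor of the union of a nest is a survivor of one of its
members.
\item[(c)] $S(J+Z)\subseteq S(J)\cup Z$.
\item[(d)] If $x\in S(J)$, then $J_x=\{Y\in J\mid x\notin Y\}$ is an ideal.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\in Y\le W\in\cG$. If $x\in S(\gen{\cG})$, then
$x\in f(Y\cup W)\subseteq W$, so $x\in|\cG|$ and $x\in S(\cG)$. If
$x\in S(\cG)$, enlarge $W$ within $\cG$ so that $x\in W$. Local Monotonicity
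gives $x\in f(W)\subseteq f(Y\cup W)$, and Coherence gives $x\in f(Y)$.

(b) is immediate. For (c), a survivor of $J+Z$ lies in $|J|\cup Z$ by (a),
and (b) applies.

(d) The family $J_x$ contains $\emptyset$ and is closed under binary unions.
If $x\in X\le Y\in J$, then $x\in f(X\cup Y)\subseteq Y$. So $J_x$ is closed
downward.
\end{proof}

The next lemma is the point at which the compactness of the values of $f$ is
used.

\begin{lemma}
\label{le:comp}
If $U$ is open and $S(J+Z)\subseteq U$, there is $W\in J$ such that
$Z\cap f(Z\cup W)\subseteq U$.
\end{lemma}

\begin{proof}
The sets $(Z-U)\cap f(Z\cup W)$, for $W\in J$, are closed subsets of the
compact set $Z$. By Coherence they decrease as $W$ increases, so they form a
downward directed family. A point common to all of them would be a survivor
of $J+Z$ outside $U$, by Lemma~\ref{le:surv}(a). One of them is therefore
empty.
\end{proof}

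\subsection{Solvable pairs}

\begin{definition}
A pair of ideals $I\subseteq J$ is \emph{solvable} if there is a chain
$P\subseteq|J|-|I|$ such that, for every $Y\in J-I$, the set $Y\cap P$ has a
first element and this element is in $f(Y)$.
\end{definition}

A chain that solves $(\gen\emptyset,\cD)$ is smooth and compatible with $f$.
The empty chain solves $(I,I)$. If $x\in S(J)$, the one-point chain $\{x\}$
solves $(J_x,J)$.

\begin{lemma}[Concatenation]
\label{le:glue}
Let $(I_t,J_t)$ be solvable pairs of ideals between $I$ and $J$, indexed by a
linearly ordered set. Suppose that $J_t\subseteq I_s$ whenever $s<t$, and
that $J-I=\bigcup_t(J_t-I_t)$. Then the chains that solve these pairs, placed
one after another in the order of their indices, solve $(I,J)$.
\end{lemma}

\begin{proof}
If $s<t$, the chain $P_s$ misses $|J_t|\subseteq|I_s|$. So the chains are
disjoint, and a set $Y\in J_t-I_t$ misses all those placed before $P_t$. Its
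first element is its first element in $P_t$.
\end{proof}

\begin{lemma}[Descent]
\label{le:desc}
A pair $I\subseteq J$ is solvable if, for every ideal $H$ with
$I\subsetneq H\subseteq J$, there is an ideal $H'$ with
$I\subseteq H'\subsetneq H$ such that $(H',H)$ is solvable. In particular, it
is solvable if every such $H$ has a survivor outside $|I|$.
\end{lemma}

\begin{proof}
Start from $J$ and iterate $H\mapsto H'$, taking intersections at limit
ordinals, until $I$ is reached. Each member of $J-I$ is dropped at a
successor step, so Lemma~\ref{le:glue} applies. For the second claim take
$H'=H_x$, where $x\in S(H)-|I|$.
\end{proof}

\subsection{Ideals without survivors}

For an ideal $J$ and an open set $U$, put
$J[U]=\gen{\{W\in J\mid W\subseteq U\}}$. Part 1 of the theorem needs only
the case $U=\emptyset$ of the next lemma, and the reader may wish to keep
that case in mind.

\begin{lemma}
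\label{le:key}
For every ideal $J$ and every open set $U$, the pair $(J[U],J)$ is solvable.
\end{lemma}

\begin{proof}
Put $I=J[U]$. All ideals in this proof lie between $I$ and $J$. Call such an
ideal $R$ \emph{round} if $S(R)\subseteq U$. By Lemma~\ref{le:surv}, $I$ is
round, and so is the union of a nest of round ideals.

Choose a maximal nest $\cN$ of round ideals. It contains $I$ and the union of
each of its non-empty subfamilies. For $R\in\cN$, let $R^+$ be the
intersection of $J$ and all the members of $\cN$ that strictly include $R$.
Every $Y\in J-I$ lies in $R^+-R$, where $R$ is the union of the members of
$\cN$ that omit $Y$. By Lemma~\ref{le:glue}, with larger ideals first, it is
enough to solve each pair $(R,R^+)$.

Fix $R$ with $R\neq R^+$. The maximality of $\cN$ gives:
\begin{equation}
\label{eq:gap}
\text{no round ideal lies strictly between $R$ and $R^+$.}
\end{equation}
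Since $S(R)\subseteq U$, Lemma~\ref{le:surv}(b) gives:
\begin{equation}
\label{eq:out}
\text{an ideal $H\supseteq R$ that is not round has a survivor outside $|R|$.}
\end{equation}
If $R^+$ is not round, these two facts and Lemma~\ref{le:desc} solve
$(R,R^+)$. Assume from now on that $R^+$ is round. We shall exhaust $R^+$
from below by a sequence of ideals, each of which descends to its
predecessor.

\medskip\noindent
\emph{Step 1: $R+Z\neq R^+$ for every $Z\in R^+$.}
Otherwise $R+Z$ is round. Lemma~\ref{le:comp} gives $W\in R$ such that
$Z'=Z\cap f(Z\cup W)$ is included in $U$. The set $Z'$ is in $\cD$ and is a
subset of $Z\in J$, so $Z'\in I\subseteq R$. Then
\[
Z\le Z\cup W\le f(Z\cup W)\le Z'\cup W\in R.
\]
Hence $R^+=R+Z=R$, a contradiction.

\medskip\noindent
\emph{Step 2: a sequence that generates $R^+$ over $R$.}
Pick $Z_0\in R^+-R$. Given $Z_n\in R^+$, apply Lemma~\ref{le:comp} to the
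round ideal $R^++Z_n=R^+$. We obtain $Z_{n+1}\in R^+$ with
\[
Z_n\subseteq Z_{n+1},\qquad Z_n\cap f(Z_{n+1})\subseteq U.
\]
If an ideal contains $Z_{n+1}$, those of its survivors that lie in $Z_n$
therefore lie in $U$. Such an ideal also differs from $R$. By~(\ref{eq:gap}),
for every ideal $H$ with $R\subseteq H\subseteq R^+$,
\begin{equation}
\label{eq:top}
Z_{n+1}\in H\ \text{ and }\ S(H)\subseteq U\cup Z_n
\quad\Rightarrow\quad H=R^+.
\end{equation}
By Lemma~\ref{le:surv}(b,c), a survivor of $\bigcup_n(R+Z_n)$ lies in some
$U\cup Z_n$, and hence in $U$. This union is round and differs from $R$, so
\begin{equation}
\label{eq:exh}
R^+=\bigcup_n(R+Z_n).
\end{equation}

\medskip\noindent
\emph{Step 3: small ideals.}
Call an ideal $H$ \emph{small} if $R\subseteq H\subseteq R^+$ and
$H+Z_k\neq R^+$ for all $k$. By Step 1, $R$ is small. If $H$ is small, so is
every ideal between $R$ and $H$, and so is every $H+Z_n$, because the $Z_k$
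increase. Let
\[
\cF_n=\{H\mid H\text{ is small and }S(H)\subseteq U\cup Z_n\}.
\]

We claim that the union $H$ of a nest of members of $\cF_n$ is in $\cF_n$.
Lemma~\ref{le:surv}(b) gives $S(H)\subseteq U\cup Z_n$. Suppose that
$H+Z_k=R^+$, where we may take $k\ge n$. Then $Z_{k+1}\in H'+Z_k$ for some
member $H'$ of the nest. But $S(H'+Z_k)\subseteq U\cup Z_k$ by
Lemma~\ref{le:surv}(c). Now~(\ref{eq:top}) gives $H'+Z_k=R^+$, although $H'$
is small. This proves the claim.

\medskip\noindent
\emph{Step 4: maximal small ideals.}
Put $H_{-1}=R$. Given $H_{n-1}$, the ideal $H_{n-1}+Z_n$ is in $\cF_n$, by
Step 3 and Lemma~\ref{le:surv}(c). By Zorn's lemma it is included in a
maximal member $H_n$ of $\cF_n$. By~(\ref{eq:exh}), the union of the $H_n$ is
$R^+$.

Let $H_{n-1}\subsetneq H\subseteq H_n$. Then $H$ is small, and we show that
it has a survivor outside $|H_{n-1}|$. For $n=0$ this follows
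from~(\ref{eq:gap}) and~(\ref{eq:out}). For $n>0$, the maximality of
$H_{n-1}$ shows that $H$ has a survivor $x\notin U\cup Z_{n-1}$. This $x$ is
not a survivor of $H_{n-1}$, and so $x\notin|H_{n-1}|$ by
Lemma~\ref{le:surv}(b).

By Lemma~\ref{le:desc}, each pair $(H_{n-1},H_n)$ is solvable.
Lemma~\ref{le:glue}, with larger $n$ first, solves $(R,R^+)$.
\end{proof}

\subsection{Reaching a prescribed model}

\begin{lemma}
\label{le:reach}
If $J$ is an ideal and $X\in J$ is approachable, then $(\gen X,J)$ is
solvable.
\end{lemma}

\begin{proof}
Let the sets $U_k$ witness that $X$ is approachable, and let
$\gen X\subsetneq H\subseteq J$. For every $k$ we have
$\gen X\subseteq H[U_k]\subseteq H$, and $(H[U_k],H)$ is solvable by
Lemma~\ref{le:key}. By Lemma~\ref{le:desc}, it is enough to find $k$ with
$H[U_k]\neq H$.

Suppose there is none, and let $Y\in H$. We may choose successively sets
$Y_k\in H$ with $Y_k\subseteq U_k$ and $Y\le Y_0\le Y_1\le\cdots$. The set
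$Z=X\cup\bigcup_kY_k$ is in $\cD$. If $z\in f(Z)\cap Y_k$, Coherence gives,
for every $l\ge k$,
\[
z\in f(Y_k\cup Y_l)\subseteq Y_l\subseteq U_l,
\]
and therefore $z\in X$. So $f(Z)\subseteq X$ and $Y\le Z\le f(Z)\le X$. Since
$Y$ was arbitrary, $H=\gen X$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
For every ideal $J$ we have $J[\emptyset]=\gen\emptyset$. So
Lemma~\ref{le:key} solves $(\gen\emptyset,J)$, and the case $J=\cD$ is part
1.

For part 2, $m$ is a survivor of $\gen X$ by Lemma~\ref{le:surv}(a).
Concatenate, in this order, chains that solve
\[
(\gen X,\cD),\qquad(\gen X_m,\gen X),\qquad(\gen\emptyset,\gen X_m).
\]
The first exists by Lemma~\ref{le:reach} and misses $X$. For the second take
$\{m\}$. The third exists by Lemma~\ref{le:key}. The resulting chain solves
$(\gen\emptyset,\cD)$, and $m$ is the first element of $X$ in it.
\end{proof}

\section{Consequences}
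\label{sec:cons}

\subsection{Nonmonotonic operations}

A smooth chain $P$ of models defines the operation
$\cC_P(A)=\overline{g_P(\widehat A)}$. It concludes whatever holds in the
first model of the assumptions.

\begin{theorem}
\label{the:logic}
Let $\cC$ be a deductive operation over a base logic of any cardinality.
There is a non-empty family $\cP$ of smooth chains with the following
properties.
\begin{enumerate}
\item For each $P\in\cP$, the operation $\cC_P$ extends $\cC$ and has the
same consistent sets.
\item For every countable $A$, we have $\cC(A)=\bigcap_{P\in\cP}\cC_P(A)$.
\item If the base logic is classical, each $\cC_P$ is rational, and each
$\cC_P(A)$ contains $a$ or $\neg a$ for every formula $a$.
\end{enumerate}
In particular, over a countable classical base logic, every deductive
operation is the intersection of its rational extensions.
\end{theorem}

\begin{proof}
Let $f$ correspond to $\cC$ as in Lemma~\ref{le:dict}, and let $\cP$ consist
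of all the smooth chains compatible with $f$. It is non-empty by
Theorem~\ref{the:main}, and property 1 follows from compatibility. For
countable $A$, Lemma~\ref{le:appr} and Theorem~\ref{the:main} give
$f(\widehat A)=\bigcup_{P\in\cP}g_P(\widehat A)$, which implies property 2.
In the classical case singletons are definable, so $g_P$ is a Plott function
from $\cD$ to $\cD$ that satisfies Arrow. Lemma~\ref{le:dict} shows that
$\cC_P$ is rational. Finally, every model contains $a$ or $\neg a$.
\end{proof}

Notice that property 1 concerns all sets of assumptions, countable or not.
This allows a restatement in terms of entailment. Let a \emph{knowledge base}
be any set of pairs $(B,b)$, with $B\subseteq\cL$ arbitrary. An operation
satisfies $(B,b)$ if $b\in\cC(B)$. Over a classical base logic, and for
countable $A$, the pair $(A,a)$ holds in all the deductive operations that
satisfy a knowledge base iff it holds in all the rational ones that do.
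Indeed, a deductive counterexample has a rational extension that is still a
counterexample.

The theorem also describes Lehmann's qualitative measure, in which $X>Y$
means that $f(X)\neq\emptyset$ and $Y\cap f(X\cup Y)=\emptyset$. For
definable sets in a countable language, $X>Y$ holds iff, in every chain of
$\cP$, some element of $X$ precedes all the elements of $Y$.

\subsection{Infinite sets of outcomes}

\begin{theorem}
\label{the:metric}
Let $\cD$ be either the family of compact subsets of a metrizable space
$\cM$, or the family of closed subsets of a locally compact separable
metrizable space $\cM$. For $f:\cD\to\cD$, the following are equivalent:
\begin{enumerate}
\item $f$ satisfies Contraction, Coherence and Local Monotonicity,
\item there is a family $\cP$ of smooth chains such that
$f(X)=\bigcup_{P\in\cP}g_P(X)$ for all $X\in\cD$.
\end{enumerate}
If, in addition, $f$ is non-empty on non-empty sets, the chains may be taken
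to be linear orders of the whole of $\cM$.
\end{theorem}

\begin{proof}
We saw in Section~\ref{sec:all} that 2 implies 1. Assume 1, and let $\cP$
consist of the chains compatible with $f$. If $f(\{x\})\neq\emptyset$, they
all contain $x$, which accounts for the last claim. For compact sets, 2
follows from Lemma~\ref{le:appr} and Theorem~\ref{the:main}.

For closed sets, let $\cD'$ be the family of compact subsets of the one-point
compactification $\cM\cup\{\infty\}$, which is metrizable. Then
$f'(Y)=f(Y\cap\cM)\cup(Y\cap\{\infty\})$ is a Plott function from $\cD'$ to
$\cD'$. Given $m\in f(X)$, let $J=\gen{X\cup\{\infty\}}$, where ideals refer
to $f'$. Lemma~\ref{le:reach} solves $(J,\cD')$ and
$(\gen{\{\infty\}},J_m)$. Place $m$ between the two chains. We obtain a chain
$P\subseteq\cM$ that solves $(\gen{\{\infty\}},\cD')$, with $g_P(X)=\{m\}$.
For $Y\in\cD$, the set $Y\cup\{\infty\}$ is in $\gen{\{\infty\}}$ iff
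$f(Y)=\emptyset$. So $P$ is smooth and compatible with $f$.
\end{proof}

Nothing is assumed about the way $f(X)$ varies with $X$. The only topological
requirement is that $f(X)$ be closed.

\section{Limits of the representation}
\label{sec:limits}

In this section the base logic is a classical propositional calculus. We use
twice the following remark. If $G$ is a Hausdorff space with a base of clopen
sets, take one atom for each basic set, and let a point satisfy the atom iff
it belongs to the set. This identifies $G$ with a subspace of $\cM$. We also
use the following consequence of Local Monotonicity, for a Plott function
$g$:
\begin{equation}
\label{eq:ne}
X\subseteq Y,\ g(X)\neq\emptyset\ \Rightarrow\ g(Y)\neq\emptyset.
\end{equation}

\subsection{Uncountably many assumptions}

\begin{theorem}
\label{the:aleph}
On the propositional calculus with $\aleph_1$ atoms, there are a weakly
compact deductive operation $\cC$, a set $A$ and a formula $a\notin\cC(A)$
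such that $a\in\cC'(A)$ for every rational extension $\cC'$ of $\cC$.
\end{theorem}

\begin{proof}
\emph{The space.}
Let $Q$ be the power set of $\omega_1$, with the product topology. Fix a
family $T\subseteq Q$ of $\aleph_2$ uncountable sets whose pairwise
intersections are countable. Such a family exists in
ZFC~\cite[Chapter II, \S1]{Kunen}.

Every compact subset of $T$ is finite. Otherwise some countably infinite
$T_0\subseteq T$ would have an accumulation point $r\in T$. Choose $\xi\in r$
outside all the members of $T_0-\{r\}$. The neighborhood
$\{s\mid\xi\in s\}$ of $r$ misses $T_0-\{r\}$, which is impossible.

Give $[0,\omega_1]$ the order topology, and let $K$ be $Q\times[0,\omega_1]$
together with an isolated point $m$. This space is compact Hausdorff and has
a base of $\aleph_1$ clopen sets, among them $\{m\}$. We regard it as a
closed subset of $\cM$, and let $p$ be the atom for $\{m\}$. Put
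$E=Q\times\{\omega_1\}$. Call the points of $(Q-T)\times[0,\omega_1)$
\emph{special}, and well-order them.

\emph{The choice function.}
Let $Y\subseteq K$ be closed. If $Y$ has a special point, let $f(Y)$ consist
of its least special point together with $Y\cap E$.

Suppose $Y$ has none. Say that $t\in T$ is \emph{active} in $Y$ if the closed
set $\{\alpha<\omega_1\mid(t,\alpha)\in Y\}$ is unbounded in $\omega_1$. Say
that $Y$ \emph{rejects} $m$ if some member of $T$ is active. Say that it
rejects $(t,\alpha)$, for $t\in T$, if $\alpha\le\sup(s\cap t)$ for some
active $s\neq t$. No point of $E$ is rejected. Let $f(Y)$ consist of the
points of $Y$ that $Y$ does not reject.

For such a $Y$ and any $\alpha<\omega_1$, the set $Y\cap(Q\times[0,\alpha])$
is compact and open in $Y$. Its projection is a compact subset of $T$, and so
is finite. This has two consequences.

First, $Y\cap(\{t\}\times[0,\alpha])$ is open in $Y$. So the rejected points
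of $Y$ form an open subset of $Y$, and $f(Y)$ is closed.

Secondly, only finitely many members of $T$ are active, since countably many
closed unbounded subsets of $\omega_1$ have a common element $\alpha$. So,
for each $t$, only countably many points $(t,\alpha)$ are rejected, and every
$t$ that is active in $Y$ is active in $f(Y)$.

Thus a closed set between $f(Y)$ and $Y$ rejects the same points as $Y$,
which gives Local Monotonicity. A subset of $Y$ rejects no more points than
$Y$, which gives Coherence. Both properties are obvious when the larger set
has a special point. Also, $f$ is non-empty on non-empty sets. The operation
$\cC(B)=\overline{f(\widehat B\cap K)}$ is deductive by Lemma~\ref{le:dict}.
It is weakly compact, since $\cC(B)=\cL$ iff $\widehat B$ misses the compact
set $K$.

\emph{The rational extensions.}
Let $X=E\cup\{m\}$, $A=\overline X$ and $a=\neg p$. Since $f(X)=X$, we have
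$a\notin\cC(A)$. Let $g$ be the choice function of a rational extension of
$\cC$. We must show that $m\notin g(X)$. Suppose that $m\in g(X)$.

For $t\in T$, put $Z_t=X\cup(\{t\}\times[0,\omega_1])$. This set rejects $m$,
so $m\notin g(Z_t)$. By Arrow, $g(Z_t)$ misses $X$. By~(\ref{eq:ne}), it
contains some point $(t,\alpha_t)$ with $\alpha_t<\omega_1$. Choose
$\xi_t\in t$ with $\xi_t\ge\alpha_t$. As $T$ has $\aleph_2$ members, there
are $s\neq t$ with $\xi_s=\xi_t$. Then $Z_s\cup Z_t$ rejects both
$(s,\alpha_s)$ and $(t,\alpha_t)$. But $g(Z_s\cup Z_t)$ is non-empty and so
meets $Z_s$ or $Z_t$. By Arrow it contains one of these two points. This
contradicts $g(Z_s\cup Z_t)\subseteq f(Z_s\cup Z_t)$.
\end{proof}

\subsection{Definability preservation and compactness}

If either of these hypotheses is dropped, there may be no compatible chain at
all, even in a countable language.

\begin{theorem}
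\label{the:tree}
On the propositional calculus with $\aleph_0$ atoms, there are operations
$\cC_1$, $\cC_2$ and an atom $p$ with the following properties.
\begin{enumerate}
\item $\cC_1(A)=\overline{f_1(\widehat A)}$ for a Plott function
$f_1:\cD\to2^{\cM}$ that is non-empty on non-empty sets. In particular,
$\cC_1$ is weakly compact.
\item $\cC_2$ is defined by a definability-preserving Plott function over a
subset of $\cM$. In particular, it satisfies Lehmann's five axioms and his
rules for the connectives.
\item The set $\{p\}$ is consistent for $\cC_1$ and for $\cC_2$. It is
inconsistent for every rational operation, in the sense of
Section~\ref{sec:op}, that extends either of them.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The space.}
A \emph{node} is a finite sequence of natural numbers. The children of a node
$s$ are the nodes $sn$, for $n\in\omega$. Let $G$ consist of the nodes, which
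are isolated, and of one further point $\ell_s$ for each node $s$. The basic
neighborhoods of $\ell_s$ are
\[
\{\ell_s\}\cup\{snk\mid n\ge N,\ k\in\omega\},\qquad N\in\omega.
\]
Basic neighborhoods of distinct points $\ell_s$ are disjoint. So $G$ is
Hausdorff and has a countable base of clopen sets, and we regard it as a
subspace of $\cM$. Let $p$ be the atom for the singleton of the empty
sequence $e$. A set that consists of a node and its children is closed in
$G$. So is the set of nodes on an infinite branch.

\emph{The choice functions.}
Well-order the points $\ell_s$, and let $Y$ be closed in $G$. If $Y$ contains
some of them, let $f(Y)$ be the singleton of the least. Otherwise, say that
$Y$ \emph{rejects} a node if it contains infinitely many of its children, and
let $f(Y)$ consist of the members of $Y$ that are not rejected. This set is
closed in $G$, since only isolated points have been removed.

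In the second case, since $\ell_s\notin Y$, only finitely many children of
any node $s$ have a child in $Y$. So if $Y$ rejects $s$, then $f(Y)$ still
contains infinitely many children of $s$. As in the previous proof, it
follows that $f$ is a Plott function, non-empty on non-empty sets.

Put $\cC_2(A)=\overline{f(\widehat A\cap G)}$. For closed $Y\subseteq\cM$,
let $f_1(Y)=f(Y\cap G)$ if $Y$ meets $G$, and $f_1(Y)=Y$ otherwise. This is a
Plott function. Properties 1 and 2 hold, $\cC_2$ extends $\cC_1$, and
$\cC_1(p)=\cC_2(p)=\overline{\{e\}}\neq\cL$.

\emph{The rational extensions.}
Let $g$ be the choice function of a rational extension of $\cC_1$, so that
$g(Y)\subseteq\cl f_1(Y)$ for all closed $Y\subseteq\cM$. Suppose that $Y$
contains a node $s$ and a point $z\notin G$. Then
$g(\{s,z\})\subseteq\{s\}$, and Coherence gives $z\notin g(Y)$. Since
$f(Y\cap G)$ is closed in $G$, we conclude:
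\begin{equation}
\label{eq:inG}
g(Y)\subseteq f(Y\cap G)\quad\text{whenever $Y$ contains a node.}
\end{equation}

Let $s$ be a node with $g(\{s\})\neq\emptyset$, and let $Y$ be the closure in
$\cM$ of the set consisting of $s$ and its children. By~(\ref{eq:ne})
and~(\ref{eq:inG}), $g(Y)$ omits $s$ and contains a child $t$ of $s$.
Coherence gives $g(\{t\})\neq\emptyset$, and Arrow gives
$s\notin g(\{s,t\})$.

If $\{p\}$ were consistent for the extension, we would have
$g(\Mod(p))=\{e\}$ and hence $g(\{e\})\neq\emptyset$. We could then build a
branch $e=s_0,s_1,\dots$ with $s_n\notin g(\{s_n,s_{n+1}\})$ for all $n$. Let
$Z$ be its closure in $\cM$. By Coherence no $s_n$ is in $g(Z)$, so
$g(Z)=\emptyset$ by~(\ref{eq:inG}). This contradicts~(\ref{eq:ne}).
\end{proof}

\section{Comparison with previous work}
\label{sec:prev}

Lehmann and Magidor~\cite{LM} proved that every preferential relation
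of~\cite{KLM} is the intersection of its rational extensions. Their
assumptions are single formulas. Applied to an operation $\cC$, their theorem
gives extensions that respect $\cC(B)$ for finite $B$ only. Those of
Theorem~\ref{the:logic} respect $\cC(B)$ for every $B$, and
Section~\ref{sec:limits} shows that the passage from one statement to the
other is not automatic.

Schlechta~\cite{Sch}, who introduced definability preservation, and Freund
and Lehmann~\cite{FL} represent infinitary operations by preferential
structures, in which one model may label many states. Freund and Lehmann also
represent the rational operations by modular structures. For a countable
language, Theorem~\ref{the:logic} shows that the structure for any deductive
operation may be taken to be a disjoint union of smooth chains, with no
repetition inside a chain.

In Social Choice, the closest results are Theorem~\ref{the:AM} and Danilov's
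extension of it to the lower sets of a poset~\cite{Dan}. In both, the domain
is closed under arbitrary unions and the orders obtained are well-orders.
Lemma~\ref{le:desc} is their transfinite construction, transposed to ideals.
The new steps are Lemmas~\ref{le:key} and~\ref{le:reach}.
Pseudo-rationalizability on infinite sets is also the subject of a report by
Pedersen~\cite{Ped}. Kukushkin~\cite{Kuk} determines when the maximal
elements of a single binary relation give a non-empty path independent choice
from the compact subsets of a metric space. The functions of
Theorem~\ref{the:metric} need not come from a binary relation.

\section{Conclusion}
\label{sec:conc}

For countable sets of assumptions in a compact logic with disjunction and
falsity, deduction by a definability-preserving Plott function is unanimity
among linear orders. In topological terms, definability preservation is
closedness of the chosen set. In that form it is enough to carry the
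Aizerman--Malishevski theorem to the compact subsets of any metric space,
which is one answer to Lehmann's question about Social Choice.

Three questions remain. The chains of Theorem~\ref{the:main} are obtained by
Zorn's lemma and are in no way canonical. For which $f$ can they be chosen to
be Borel? By Theorem~\ref{the:aleph}, the rational extensions of an operation
may share new conclusions from uncountably many assumptions. Which rules
generate these conclusions? Finally, by Theorem~\ref{the:tree}, the three
properties of Plott functions do not characterize unions of smooth chains
once values that are not closed are allowed. Which properties do?

\end{document}
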